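\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\NSW}{\mathit{NSW}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\NN}{\mathbb{N}_0}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\hf}{\hat f}

\begin{document}
\title{Maximizing Nash Social Welfare with Good-Specific Value Sets:\\ A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
There are $n$ agents with additive valuations and $m$ indivisible goods. The goal is an allocation that maximizes the \emph{Nash Social Welfare} ($\NSW$), the geometric mean of the utilities. Fix a finite family $\Gamma$ of finite sets of non-negative rationals, and suppose that each good takes its values from one member of $\Gamma$. The complexity of the problem is known when $\Gamma$ has a single member. We classify all finite families. If $\Gamma$ satisfies a decidable condition, the \emph{product} of the utilities can be approximated in polynomial time within a factor that depends only on $\Gamma$. So the $\NSW$ can be approximated within $1+O(1/n)$, and there is a PTAS. For every other $\Gamma$ the problem is APX-hard. For a subclass of the tractable families we give an exact algorithm that runs in randomized polynomial time. If the members of $\Gamma$ have at most two distinct positive minima, an explicit arithmetic condition separates exact solvability in randomized polynomial time from APX-hardness. For example, each of the value sets $\{10,15\}$ and $\{6,15\}$ is easy, but together they are APX-hard.
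\end{abstract}

\section{Introduction}

There are $n$ agents and $m$ indivisible goods. Agent $i$ has a value $v_i(g)\ge 0$ for good $g$ and values bundles additively. The \emph{Nash product} of an allocation $X=(X_1,\ldots,X_n)$ is $\prod_i v_i(X_i)$, and the \emph{Nash Social Welfare} ($\NSW$) is the $n$-th root of this product. Which restrictions on the values make the $\NSW$ easy to maximize?

The answer is known if all values come from one fixed set. The problem is polynomial for $\{0,1\}$~\cite{BKV}, and for $\{1,s\}$ if $s>1$ is an integer or a half-integer~\cite{ACH,Meh}. Up to scaling, it is APX-hard for every other set with at least two elements~\cite{ACHconf,FVZ}. Throughout, APX-hard means that approximating the $\NSW$ within some constant factor greater than one is NP-hard.

With one value set, all goods are of the same kind. We allow goods of different kinds. Let $\Gamma$ be a fixed finite family of non-empty finite sets of non-negative rationals. In a \emph{$\Gamma$-instance}, every good $g$ has a set $V_g\in\Gamma$ such that $v_i(g)\in V_g$ for all $i$. This covers 2-value instances in which the ratio depends on the good, restricted additive valuations with a fixed list of sizes, and binary goods together with coins of several denominations.

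One might expect that half-integrality is again what matters. The following example shows that it does not suffice. The sets $\{10,15\}$ and $\{6,15\}$ have ratios $3/2$ and $5/2$. Suppose that the goods are just enough to give every agent $44$ or $45$. The value $44=2\cdot10+4\cdot6$ cannot be formed with any good of value $15$, whereas $45$ consists of three such goods. With suitable supplies, every agent must therefore get three goods of value $15$ or none. This encodes 3-dimensional matching. In contrast, the ratios $3/2$ and $9/2$ can be combined, and so can any three integer ratios, provided that the larger value is the same for all goods.

Our main result is a dichotomy for all finite families. In Section~\ref{sec:criterion} we define \emph{tame} families and show that tameness is decidable. \emph{If $\Gamma$ is tame, the Nash product can be approximated in deterministic polynomial time within a constant factor} (Theorem~\ref{thm:tame}). \emph{If $\Gamma$ is not tame, it is NP-hard to approximate the Nash product within $c^n$ for some $c>1$} (Theorem~\ref{thm:hard}).

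For a subclass of the tame families, the \emph{splittable} ones, we compute an exact optimum in randomized polynomial time (Theorem~\ref{thm:exact}). This class contains the integer and half-integer 2-value instances, the easy examples above, and families with arbitrarily many values. If the members of $\Gamma$ have at most two distinct positive minima, we obtain an explicit classification into exactly solvable and APX-hard families (Theorem~\ref{thm:two}).

We do not know whether every tame family admits an exact polynomial-time algorithm, nor whether our exact algorithm can be derandomized. All constants, including the exponents of the running times, depend on $\Gamma$.

\paragraph{Related Work:}
Our starting point is Mehlhorn's proof~\cite{Meh} of the half-integer theorem of Akrami et al.~\cite{ACH}. We take three ideas from these papers: large bundles can be treated separately, light goods can be accounted for globally, and two allocations differ by walks along which agents trade two heavy goods for light ones. With several light values there are several supplies to respect, and counting total value no longer suffices. Our hardness proofs follow the pattern of the reductions in~\cite{ACH,FVZ}. Other tractable cases are in~\cite{CVZ,GHMV}. Vu et al.~\cite{VNER} solve the max-min version of the half-integer case by a matching gadget with paired slots, to which our gadget in Section~\ref{sec:exact} is related.

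We use the local optimality theorem for weighted general factors of Dudycz and Paluch~\cite{DP}, in the form given by Kobayashi~\cite{Kob}; Lemma~\ref{lem:factor} is a short consequence of it. Our functions without valleys are the one-dimensional valuated jump systems of Shao and Xu~\cite{SX}. The idea of merging matchings under several budgets by the Stromquist--Woodall theorem is due to Grandoni et al.~\cite{GRSZ}.

\section{The Criterion}\label{sec:criterion}

We scale $\Gamma$ so that all values are integers. Logarithms are natural, and $\OPT$ is the maximum Nash product. Whether $\OPT>0$ is a bipartite matching question, so our algorithms assume $\OPT>0$. In particular, $n\le m$.

A \emph{heavy value} of $\Gamma$ is a non-minimal element of a member of $\Gamma$. A \emph{light value} is a positive number that is the minimum of a member. Let $A$ be the set of light values and let $k=|A|$. If there is no heavy value, the valuations are identical and there is a constant number of kinds of goods, so dynamic programming finds an optimum. If there is one heavy value and no light value, the valuations are binary. We call these two types of families \emph{trivial}.

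We call $\Gamma$ \emph{basic} if it has exactly one heavy value $s$ and $k\ge1$. Then every member has the form $\{a\}$, or $\{a,s\}$ with $a<s$. Let $a_g=\min V_g$. Good $g$ is \emph{heavy} for $i$ if $v_i(g)=s>a_g$, and \emph{light} for $i$ otherwise. Ignoring goods of value zero, we describe a bundle by its number $h$ of heavy goods and the vector $l\in\NN^A$ that counts its light goods. Its value is $sh+v(l)$, where $v(l)=\sum_{a\in A} a\,l_a$. If $a$ divides $2s$, we call $2s/a$ light goods of value $a$ a \emph{block}.

Imagine that light goods can be bought at prices $\lambda\in\mathbb{R}_{>0}^A$, and put $\lambda_0=0$. Any heavy good can be sold as a light good for at least $\nu=\min\{\lambda_a : \{a,s\}\in\Gamma,\ a<s\}$. For $h\in\NN$ define
\[
 f_\lambda(h)=\max_{l\in\NN^A}\ \bigl(\log(sh+v(l))-\lambda\cdot l\bigr),
 \qquad
 \hf_\lambda(h)=\max_{0\le h'\le h}\ \bigl(f_\lambda(h')+\nu(h-h')\bigr).
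\]
A maximizer in the first expression is a \emph{best bundle} for $h$. We often omit the index $\lambda$. A \emph{valley} of a function is a pair of integers $(x,y)$ with $y\ge x+3$ such that, at every integer strictly between $x$ and $y$, the function lies strictly below its chord from $x$ to $y$.

The family $\Gamma$ is \emph{tame} if it is trivial, or if
\begin{enumerate}
\item[(T1)] it is basic,
\item[(T2)] every light value divides $2s$, and
\item[(T3)] for no price vector $\lambda$ does $\hf_\lambda$ have a valley.
\end{enumerate}

\begin{lemma}\label{lem:normal}
Let $\Gamma$ be basic. Then $\hf$ has a valley if and only if $f$ has a valley $(x,y)$ whose chord has slope greater than $\nu$ and for which $\hf(x)=f(x)$. Such a pair $(x,y)$ is also a valley of $\hf$, with the same chord.
\end{lemma}
\begin{proof}
We have $\hf(h)=\max(f(h),\hf(h-1)+\nu)$ for $h\ge1$. Let $(x,y)$ be a valley of $\hf$ with slope $\mu$. Then $\nu\le\hf(x+1)-\hf(x)<\mu<\hf(y)-\hf(y-1)$, and hence $\hf(y)=f(y)$. Choose $x'\le x$ with $\hf(x)=f(x')+\nu(x-x')$. Then $\hf(x')=f(x')$, and $\hf$ has slope $\nu<\mu$ on $[x',x]$. So $(x',y)$ is a valley of $\hf$ with slope greater than $\nu$. Since $f\le\hf$, it is a valley of $f$.

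Conversely, let $(x,y)$ be as in the statement and let $x<z\le y$. In the definition of $\hf(z)$, the terms with $h'\le x$ are at most $f(x)+\nu(z-x)$, which is strictly below the chord. The terms with $h'>x$ are strictly below the chord unless $h'=z=y$.
\end{proof}

\begin{lemma}\label{lem:far}
Assume (T1) and (T2), and let $K=2k+2$. If $y\ge x+K$, then $f(x+2)+f(y-2)\ge f(x)+f(y)$.
\end{lemma}
\begin{proof}
Take best bundles for $x$ and $y$, with values $u_x$ and $u_y$. If $u_y\ge u_x+2s$, move two heavy goods from the second bundle to the first and use the concavity of the logarithm. Otherwise, the light goods in the first bundle have value $u_x-sx>s(y-x-2)\ge 2ks$. So they contain a block, which we exchange for two heavy goods.
\end{proof}

\begin{lemma}
Tameness is decidable.
\end{lemma}
\begin{proof}
Assume (T1) and (T2). We must decide whether there are $\lambda$, $x$ and $y$ as in Lemma~\ref{lem:normal}. By Lemma~\ref{lem:far}, $y<x+K$. The condition $\hf(x)=f(x)$ says that $f(x)\ge f(h)+\nu(x-h)$ for all $h<x$. It suffices to require this for $h>x-K$, because for smaller $h$ Lemma~\ref{lem:far} then gives $f(h+2)-f(h)\ge f(x)-f(x-2)\ge2\nu$.

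We may take every best bundle to consist of heavy goods, copies of a cheapest block, and a remainder without blocks. Let the best bundle for $x$ have value $u$ and contain $j$ blocks. It contains a light good, since otherwise moving a heavy good to it from the best bundle for $y$ gives $f(x+1)+f(y-1)\ge f(x)+f(y)$. Neither removing this good nor adding a light good improves the bundle. These inequalities alone force the best bundles for all $h\le y$ to have values in $[u-2s,u+Ks]$. Indeed, below $u-2s$ it pays to add this good, and above $u+2s$ it pays to drop any light good.

So, after we include these inequalities, only a bounded number of bundles must be compared. Each is described by its remainder and by bounded offsets from $x$ and $j$. Which of them exist depends only on $\min(x,c)$ and $\min(j,c)$ for a computable constant $c$, and the price of $j$ blocks cancels in every comparison. Hence the failure of (T3) is a finite disjunction of systems of polynomial inequalities in $N=x+2j$ and the numbers $e^{\lambda_a}$. In each system, $N$ is fixed or ranges over an arithmetic progression. By quantifier elimination over the reals, the values of $N$ for which a system is solvable form a computable finite union of intervals.
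\end{proof}

\section{The Algorithm for Tame Families}\label{sec:tame}

Assume (T1) to (T3). Consider the bipartite graph that joins each agent to the goods that are heavy for her. A \emph{heavy assignment} is a set $F$ of its edges in which every good has degree at most one. We write $h_i(F)$ for the degree of agent $i$, and $b_a(F)$ for the number of uncovered goods $g$ with $a_g=a$. Let $b(F)=(b_a(F))_{a\in A}$.

A \emph{plan} $Y$ consists of a heavy assignment $F$ and vectors $l_1,\ldots,l_n\in\NN^A$ such that all values $u_i=sh_i(F)+v(l_i)$ are positive. Its \emph{surplus} is $e(Y)=b(F)-\sum_i l_i$. The surplus may have negative entries, i.e., a plan may promise more light goods than there are. The algorithm has three steps.
\begin{enumerate}
\item Solve a linear program to obtain prices and a convex combination of at most $k+1$ plans, each of which is optimal at these prices.
\item Merge these plans into a single plan.
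\item Repair this plan so that it becomes an allocation.
\end{enumerate}
The main point is that plans which are optimal at the same prices are very similar (Lemma~\ref{lem:close}). This is why merging costs only a constant factor.

\subsection{Rational Logarithms}

Let $U=2s(m+1)$ and $\Lambda=[\log(m+1)-\log m,\ 4\log(2s+1)]^A$. For $\lambda\in\Lambda$ and $h\le m$, best bundles have value at most $U$, since above $U$ it pays to drop any light good. So we may restrict the definition of $f_\lambda$ to bundles with values in $[1,U]$. We need to round the logarithms without creating valleys.

\begin{lemma}\label{lem:phi}
In polynomial time one can compute an increasing concave function $\varphi:\{1,\ldots,U\}\to2^{-B}\ZZ$, with $B$ polynomially bounded and $|\varphi-\log|\le1/(4m)$, that has the following property. If $\log$ is replaced by $\varphi$ in the definition of $\Lambda$ and in the restricted definition of $f_\lambda$, then $\hf_\lambda$ has no valley in $[0,m]$ for any $\lambda\in\Lambda$.
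\end{lemma}
\begin{proof}
For each prime $p$ let $\varphi(p)$ be $\log p$ to $B$ binary places, and extend by $\varphi(uu')=\varphi(u)+\varphi(u')$. Consider integers $c_u$ with $\sum_u|c_u|\le P$. If $\sum_u c_u\log u=0$, then $\sum_u c_u\varphi(u)=0$ by unique factorization. Otherwise $|\sum_u c_u\log u|\ge U^{-P}$. So for any polynomial $P$, a polynomial $B$ makes the two sums have the same sign. This gives monotonicity and concavity.

Suppose that the rounded $\hf_\lambda$ has a valley $(x,y)$. Fix the value $a$ that attains $\nu$, and fix the maximizers $(h',l)$ at $x$ and $y$. Then $\lambda$ solves a system of strict and weak linear inequalities which say that $\lambda\in\Lambda$, that $a$ attains $\nu$, and that all candidates at the integers between $x$ and $y$ lie strictly below the line through the two fixed candidates. The coefficients are polynomially bounded integers, and the constant terms are integer combinations of values of $\varphi$ with polynomially bounded coefficients.

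Fourier--Motzkin elimination of the $k$ variables reduces solvability to sign conditions on such combinations. Their coefficients are bounded by a polynomial $P$ that does not depend on $B$. Choose $B$ for this $P$. Then the system is also solvable with $\log$ in place of $\varphi$, contradicting (T3).
\end{proof}

For the rest of this section, $\Lambda$, $f$ and $\hf$ denote the rounded versions. The proof of Lemma~\ref{lem:far} remains valid. We extend $\varphi$ to $[1,\infty)$ by linear interpolation, keeping it constant beyond $U$. The \emph{welfare} of a plan is $W(Y)=\sum_i\varphi(u_i)$.

\subsection{The Assignment of the Heavy Goods at Fixed Prices}

We use the following result. It is Corollary 3.5 of~\cite{Kob}, applied after subdividing each edge by a vertex with degree set $\{0,2\}$ that carries the weight of the edge.

\begin{fact}[\cite{DP,Kob}]\label{fact:DP}
Consider a graph with rational edge weights and, for each vertex $v$, a set $B_v$ of integers whose successive elements differ by at most two. A \emph{factor} is an edge set in which each $v$ has its degree in $B_v$. If a factor does not have maximum weight, there is a heavier factor such that, for all but at most two vertices $v$, the closed interval between the two degrees of $v$ contains no two consecutive integers of $B_v$.
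\end{fact}

Let $p:\{0,\ldots,m\}\to\mathbb{Q}$ have no valley. Call $z$ a \emph{dip} if $2p(z)<p(z-1)+p(z+1)$. Link $z-1$ and $z+1$ for each dip $z$, and call the resulting classes the \emph{runs} of an agent. The runs of a good are $\{0\}$ and $\{1\}$. An assignment $S$ is \emph{between} $F$ and $F'$ if $F\cap F'\subseteq S\subseteq F\cup F'$.

\begin{lemma}\label{lem:factor}
Let $w$ be rational edge weights, and let $\Phi(F)=w(F)+\sum_i p(h_i(F))$ for heavy assignments $F$.
\begin{enumerate}
\item[(a)] The restriction of $p$ to a run is concave.
\item[(b)] Suppose that $\Phi(F)=\Phi(F')$, and that $\Phi$ is smaller on all other assignments between $F$ and $F'$. Then all but at most two vertices have their degrees in $F$ and $F'$ in the same run.
\item[(c)] $\Phi$ can be maximized in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $z-1$ and $z+1$ are dips and $2p(z)<p(z-2)+p(z+2)$, then $(z-2,z+2)$ is a valley.

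(b) Give the agents the function $p$ and the goods the zero function. For a vertex $v$ with degrees $x\le y$ in the two assignments, let $B_v$ be the set of integers in $[x,y]$ at which its function is on or above the chord from $x$ to $y$. As there is no valley, successive elements of $B_v$ differ by at most two.

Replace each function by its chord. This makes $\Phi$ affine in the edges, does not change it at $F$ and $F'$, and does not increase it on any factor. So $F$ and $F'$ are the only maximizers among the factors between them. Perturb the weights slightly in favor of $F'$. Then $F'$ is the only such factor heavier than $F$. Apply Fact~\ref{fact:DP} to the edges of $F\oplus F'$, with $F\cap F'$ held fixed. For all but two vertices we get $B_v=\{x,x+2,\ldots,y\}$. The skipped integers are then dips.

(c) Suppose first that a run $\{r,r+2,\ldots,r+2q\}$ is prescribed for each vertex. Attach $q$ loops with weights $p(r+2j-2)-p(r+2j)$, $1\le j\le q$, and require degree exactly $r+2q$. By (a), the optimization becomes a weighted factor problem with exact degrees, which is polynomial~\cite{Sch}. So we can optimize over all assignments whose runs differ from those of the current assignment at no more than two vertices. Start with the empty assignment and repeat this step.

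If the current $F$ is not optimal, let $\rho>0$ be the maximum of $(\Phi(S)-\Phi(F))/|S\oplus F|$ over $S\ne F$, and let $F'$ be a maximizer closest to $F$. Part (b) applies to the objective $\Phi(S)-\rho|S\oplus F|$. So $F'$ is a candidate in the next step, and the step gains at least $\rho$. This is at least a $1/(nm)$ fraction of the gap to the optimum. Hence the number of steps is polynomial in the input length.
\end{proof}

We now consider plans with all values at most $U$. Number the heavy edges $1,2,\ldots$, give edge $j$ the penalty $\varepsilon^j$, and let $\eta(F)\le1$ be the total penalty of $F$. The number $\varepsilon>0$ is fixed in the next proof. For $\lambda\in\Lambda$ and a plan $Y$ with heavy assignment $F$, let
\[ L_\lambda(Y)=W(Y)+\lambda\cdot e(Y)-\eta(F). \]
We call the maximizers of $L_\lambda$, and also their heavy assignments, \emph{$\lambda$-optimal}.

For fixed $F$, the maximum of $L_\lambda$ is $w(F)+\sum_i f(h_i(F))$ plus a constant, where edge $j$ with good $g$ has weight $-\lambda_{a_g}-\varepsilon^j<-\nu$. Let $\Phi(F)=w(F)+\sum_i\hf(h_i(F))$. If $\hf(h_i)>f(h_i)$, then $\hf(h_i)=\hf(h_i-1)+\nu$, and deleting an edge at $i$ increases $\Phi$. So $\hf$ and $f$ agree at the degrees of every maximizer of $\Phi$. Since $f\le\hf$, \emph{the $\lambda$-optimal assignments are exactly the maximizers of $\Phi$.} By Lemmas~\ref{lem:phi} and~\ref{lem:factor}, we can find a $\lambda$-optimal plan in polynomial time for rational $\lambda$.

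\begin{lemma}\label{lem:dim}
There is an $\varepsilon$ of polynomial bit length such that, for every $\lambda\in\Lambda$, the incidence vectors of the $\lambda$-optimal assignments span an affine space of dimension at most $k$.
\end{lemma}
\begin{proof}
Suppose that $Y_0,\ldots,Y_{k+1}$ are $\lambda$-optimal and that their assignments $F_j$ are affinely independent. By Cramer's rule there are integers $c_j$, not all zero, with $\sum_j c_j=0$ and $\sum_j c_je(Y_j)=0$, and with $\sum_j|c_j|$ bounded by a fixed polynomial $P$. Since all $L_\lambda(Y_j)$ are equal, $\sum_j c_jW(Y_j)=\sum_j c_j\eta(F_j)$. The left side is a multiple of $2^{-B}$. The right side is a non-zero polynomial in $\varepsilon$ without constant term, whose coefficients are integers of absolute value at most $P$. For $\varepsilon=2^{-B}/(4P)$ its absolute value lies strictly between $0$ and $2^{-B}$, a contradiction.
\end{proof}

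For two heavy assignments $F$ and $F'$, let $\Delta_v$ be the absolute difference of the degrees of vertex $v$. At each vertex, pair edges of $F\setminus F'$ with edges of $F'\setminus F$ until $\Delta_v$ edges remain. This decomposes $F\oplus F'$ into closed and open alternating \emph{trails}. Let $H$ be the multigraph with one edge for each open trail, joining its ends. Then $v$ has degree $\Delta_v$ in $H$. Switching a set of trails in $F$ gives a heavy assignment, and it moves the degree of $v$ one step towards its degree in $F'$ for each switched trail end at $v$. The vertices with $\Delta_v=2$ play the role of the hinges in~\cite{Meh}.

We call two assignments, or two plans, \emph{$c$-close} if the numbers $\Delta_v$ with $\Delta_v\ne2$ sum to at most $c$.

\begin{lemma}\label{lem:close}
Any two $\lambda$-optimal assignments $F$ and $F'$ are $O(1)$-close.
\end{lemma}
\begin{proof}
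Take a longest sequence $F=F_0,F_1,\ldots,F_r=F'$ of $\lambda$-optimal assignments in which the sets $F\oplus F_j$ strictly increase. Its members are affinely independent, so $r\le k$. Lemma~\ref{lem:factor}(b) applies to consecutive members. So at most $2k$ vertices have their degrees in $F$ and $F'$ in different runs. Call such a vertex \emph{rigid} if $\Delta_v<K$.

A non-rigid vertex with degrees $x<y$ is an agent with $y\ge x+2$ and
\begin{equation}\label{eq:two}
 \hf(x+2)+\hf(y-2)\ge\hf(x)+\hf(y).
\end{equation}
If $x$ and $y$ lie in the same run, this follows from Lemma~\ref{lem:factor}(a). Otherwise it follows from Lemma~\ref{lem:far}, because $\hf\ge f$ with equality at $x$ and $y$.

Split each rigid vertex $v$ of $H$ into $\Delta_v$ leaves and delete the isolated vertices. The resulting graph $H'$ has at most $2kK$ leaves. Let $S$ be the union of the trails on a cycle of $H'$. By~(\ref{eq:two}), $\Phi(F\oplus S)+\Phi(F'\oplus S)\ge\Phi(F)+\Phi(F')$. So $F\oplus S$ is $\lambda$-optimal. The fundamental cycles of a spanning forest have linearly independent incidence vectors. Hence there are at most $k$ of them by Lemma~\ref{lem:dim}, and $\sum_{v}(\deg_{H'}v-2)\le2k$. The degrees that are at least three therefore sum to at most $3(2k+2kK)$. The rigid vertices contribute at most $2kK$.
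\end{proof}

\subsection{Merging and Repairing Plans}

\begin{fact}[\cite{SW}]\label{fact:SW}
Given $N$ finite non-atomic measures on an interval and $\theta\in[0,1]$, there is a union of at most $N$ subintervals that carries exactly a $\theta$ fraction of each measure.
\end{fact}

\begin{lemma}\label{lem:merge}
Let $c$ be a constant, let $Y$ and $Y'$ be $c$-close plans, and let $\theta\in[0,1]$ be rational. In polynomial time one can find a plan $Z$ such that, in every coordinate,
\[ (W(Z),e(Z))\ \ge\ (1-\theta)\,(W(Y),e(Y))+\theta\,(W(Y'),e(Y'))-O(1). \]
The degree of every vertex in $Z$ lies between its degrees in $Y$ and $Y'$, and for all but $O(1)$ vertices it equals one of them.
\end{lemma}
\begin{proof}
Call the trails and the agents \emph{items}, and give each item a vector with $k+1$ coordinates. A trail gets $(0,\delta)$, where $\delta$ is the change of $b$ caused by switching it. Only the ends of the trail contribute, so $\|\delta\|_1\le2$. Agent $i$ gets $(\varphi(u'_i)-\varphi(u_i),\,l_i-l'_i)$, where primes refer to $Y'$. These vectors sum to $(W(Y')-W(Y),\,e(Y')-e(Y))$.

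Split the vertices of $H$ with $\Delta_v\notin\{0,2\}$ into leaves. What remains are paths and cycles whose inner vertices are the agents with $\Delta_i=2$. List the trails and inner agents of each component in their natural order, concatenate the lists, and append the remaining items. Lay out the list on a line, with a unit interval for each item, and spread the vector of each item uniformly over its interval.

Apply Fact~\ref{fact:SW} to the positive and negative parts of the $k+1$ coordinates, and let $\theta_j$ be the covered fraction of item $j$. The vectors weighted by the $\theta_j$ sum to $\theta$ times the total. Only $O(1)$ of the $\theta_j$ are fractional, and the sequence changes its value only $O(1)$ times. We find such a sequence by trying all choices of the items that contain the endpoints of the subintervals, and solving a linear program for each choice.

Switch the trails with $\theta_j=1$. Call agent $i$ \emph{regular} if $\theta_i=0$ and her new degree is that in $Y$, or if $\theta_i=1$ and it is that in $Y'$. Give her $l_i$ or $l'_i$, respectively. An irregular agent has fractional $\theta_i$, or has $\Delta_i\notin\{0,2\}$, or is next to a change in the sequence, or closes a cycle in which a change occurs. So there are $O(1)$ irregular agents. Give each of them $\ceil{(1-\theta_i)l_i+\theta_il'_i}$ and $s(c+2)$ further light goods. Since $\Delta_i\le c+2$, her value is at least $(1-\theta_i)u_i+\theta_iu'_i$. The claim on $W$ follows because $\varphi$ is concave and non-decreasing. The surplus deviates from its target only at the irregular agents and the fractional trails, by $O(1)$ each.
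\end{proof}

\begin{lemma}\label{lem:repair}
Given a plan $Z$, one can find in polynomial time an allocation whose Nash product has logarithm at least $W(Z)+\min_{\lambda\in\Lambda}\lambda\cdot e(Z)-3$.
\end{lemma}
\begin{proof}
Let $-d$ be the sum of the negative entries of $e(Z)$, and let $\kappa=\log(2s+1)$. The positive entries sum to at most $m$. The lower end of the price range is at most $2/m$, and the upper end is at least $3\kappa$. So $\min_\lambda\lambda\cdot e(Z)\le2-3\kappa d$. Also $W(Z)\le\sum_i\log u_i+1$. It therefore suffices to lose at most $3\kappa d$ from $\sum_i\log u_i$.

We track $\sum_i\log\max(u_i,1)$. All goods have value at most $2s$, so taking one good from an agent costs at most $\kappa$. Cancel $d$ promised light goods so that the surplus becomes non-negative. Hand out the goods as planned, and distribute the leftovers arbitrarily. This costs at most $\kappa d$ and leaves at most $d$ agents with value zero. We show how to reduce their number by one at cost $2\kappa$.

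Match each agent of positive value to one of her goods of positive value. Let $i_0$ have value zero. Since $\OPT>0$, there is an augmenting path $i_0,g_1,i_1,\ldots,i_{r-1},g_r$ in the graph of positive values. Take a shortest one, and give $g_j$ to $i_{j-1}$ for all $j$. For $j\ge2$ we have $v_{i_0}(g_j)=0$ and hence $V_{g_j}=\{0,s\}$. So $i_2,\ldots,i_{r-1}$ trade value $s$ for value $s$. Only the removals of $g_1$ and $g_r$ cost anything, and all matched agents, now including $i_0$, have positive value.
\end{proof}

\begin{theorem}\label{thm:tame}
For every tame $\Gamma$ there are a constant $C$ and a deterministic polynomial-time algorithm that computes, for any $\Gamma$-instance, an allocation with Nash product at least $\OPT/C$. Moreover, the $\NSW$ admits a PTAS on $\Gamma$-instances.
\end{theorem}
\begin{proof}
Trivial families can be solved exactly. Otherwise, consider the linear program
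\[ \text{minimize } z \quad\text{subject to}\quad \lambda\in\Lambda,\quad z\ge L_\lambda(Y)\ \text{ for all plans $Y$ with values at most $U$.} \]
An optimal allocation is a plan with surplus zero, so the optimum $z^*$ is at least $\log\OPT-2$. We can separate in polynomial time. So the ellipsoid method yields a basic optimal dual solution~\cite{GLS}. It consists of at most $k+1$ plans $Y_j$ with positive weights $\theta_j$ summing to one, such that $\min_{\lambda\in\Lambda}\sum_j\theta_jL_\lambda(Y_j)=z^*$. By complementary slackness, all $Y_j$ are $\lambda^*$-optimal for an optimal $\lambda^*$. So they are pairwise $O(1)$-close.

Put $Z_0=Y_0$, and obtain $Z_j$ by merging $Z_{j-1}$ and $Y_j$ with $\theta=\theta_j/(\theta_0+\cdots+\theta_j)$. By the last sentence of Lemma~\ref{lem:merge}, $Z_j$ is again $O(1)$-close to every $Y_i$. There are at most $k$ merges, and the prices are positive and bounded by a constant. So the final plan $Z$ satisfies $W(Z)+\min_{\lambda}\lambda\cdot e(Z)\ge z^*-O(1)$. Now apply Lemma~\ref{lem:repair}.

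The approximation factor for the $\NSW$ is $C^{1/n}$. If this exceeds the desired factor, then $n$ is bounded by a constant, and dynamic programming over the utility vectors finds an optimum.
\end{proof}

\section{Exact Optimization for Splittable Families}\label{sec:exact}

Assume (T1) and (T2). The \emph{balance} of a triple $(h,l,l')\in\NN\times\NN^A\times\NN^A$ is $sh+v(l)-v(l')$. We call $\Gamma$ \emph{splittable} if every triple with $h\ge3$ is the sum of two triples that have positive first entries and whose balances do not have opposite signs. Zero is compatible with either sign. A \emph{chain} is a set of integers that is totally ordered by divisibility; it may be empty.

\begin{lemma}\label{lem:examples}
Assume (T1) and (T2). Then $\Gamma$ is splittable in each of the following cases.
\begin{enumerate}
\item[(i)] $A$ is the union of a chain of divisors of $2s$ and a chain of divisors of $s$.
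\item[(ii)] $A$ is the union of three chains of divisors of $s$.
\item[(iii)] $A=\{a,a'\}$ and $\gcd(2s/a,2s/a')\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $(h,l,l')$ with $h\ge3$. If $l'$ has a part of value $s$ or $2s$, split it off together with one or two heavy goods; this piece has balance zero. Assume that there is no such part. It suffices to write $l'=l'_1+l'_2$ with $v(l'_1)\le s$ and $v(l'_2)\le2s$, because then $(1,0,l'_1)$ and $(h-1,l,l'_2)$ have non-negative balances.

Goods from a chain of divisors of $t$ with total value at least $t$ contain a part of value exactly $t$, as one sees by taking them in decreasing order. This settles (i) and (ii). In (iii), let $d$ be the greatest common divisor. Both $a$ and $a'$ divide $2s/d$. Form as many groups of value $2s/d$ as possible from the goods of each kind. There are fewer than $d$ groups, and two remainders of value less than $2s/d$. Let $l'_1$ be one remainder and let $l'_2$ be everything else.
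\end{proof}

\subsection{Comparing Degree Vectors}

Let $\Gamma$ be splittable. Fix an optimal allocation $O$, with heavy assignment $F^*$ and degree vector $h^*$. Let $\mathcal F$ be the set of heavy assignments $F$ with $b_a(F)=b_a(F^*)$ for all $a\in A\cup\{0\}$. For $h\in\ZZ^n$, let $\Psi(h)$ be the maximum of $\prod_i(sh_i+v(l_i))$ over all $l_i\in\NN^A$ that sum to $b(F^*)$ and make all factors positive. Put $\Psi(h)=0$ if there are no such $l_i$. Note that we allow negative entries in $h$.

We have $\Psi(h^*)=\OPT$. For $F\in\mathcal F$, dynamic programming over the agents and the remaining light goods gives an allocation with Nash product at least $\Psi(h(F))$. For $t\in\ZZ$ define
\[ d_t(h)=\sum_i\floor{(t-h_i)^+/2},\qquad \sigma_t(h)=d_t(h)+d_{t+1}(h)=\sum_i(t-h_i)^+. \]

\begin{lemma}\label{lem:dom}
Let $h,h'\in\ZZ^n$ have the same sum and the same number of odd entries. If $d_t(h)\le d_t(h')$ for all $t$, then $\Psi(h)\ge\Psi(h')$.
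\end{lemma}
\begin{proof}
We first describe two moves that do not decrease $\Psi(h')$. Let $h'_i\ge h'_j+3$, and let $l_1,\ldots,l_n$ attain $\Psi(h')>0$. The balance of $(h'_i-h'_j,l_i,l_j)$ is the difference of the two bundle values. Split this triple repeatedly into pieces with first entries one or two. Exchanging any set of pieces between the two bundles yields values between the two old values. So we may move two units from $h'_i$ to $h'_j$. If $h'_i-h'_j$ is odd, we may also move one unit.

Sort $h$ and $h'$ in decreasing order. We have $d_{2t}(h)=\sum_i(t-\ceil{h_i/2})^+$ and $d_{2t+1}(h)=\sum_i(t-\floor{h_i/2})^+$. By the standard characterization of majorization, both roundings $\rho(z)=\floor{z/2}$ and $\rho(z)=\ceil{z/2}$ satisfy
\begin{equation}\label{eq:prefix}
 \sum_{i\le q}\rho(h_i)\le\sum_{i\le q}\rho(h'_i)\quad\text{for all $q$, with equality for $q=n$.}
\end{equation}
We transform $h'$ into $h$ while maintaining~(\ref{eq:prefix}); we do not keep $h'$ sorted. Let $j$ be the first index with $h'_j<h_j$, and let $\rho$ be the rounding with $\rho(h'_j+1)>\rho(h'_j)$. By~(\ref{eq:prefix}) there is an $i<j$ with $\rho(h'_i)>\rho(h_i)$. So $h'_i>h_i\ge h_j>h'_j$.

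If $h'_i\ge h_i+2$, move two units from $i$ to $j$. Otherwise $\rho$ jumps at both $h'_i$ and $h'_j+1$. Then $h'_i-h'_j$ is odd and at least three, and we move one unit. For both roundings, the sum over $i$ and $j$ is unchanged, and $h'_q\ge h_q$ still holds for all $q<j$. So~(\ref{eq:prefix}) persists. Some prefix sum of $h'$ decreases and none increases, so the process ends with $h'=h$.
\end{proof}

Only a constant number of these inequalities matter. Let $x$ be the smallest bundle value in $O$, and put $r=\floor{x/s}-2k$ and $R=\floor{x/s}+2$. Let $D$ be the smallest even number greater than $\max(m,R)+1$.

\begin{lemma}\label{lem:large}
For every $t>R$, the assignment $F^*$ minimizes $\sigma_t$ over $\mathcal F$.
\end{lemma}
\begin{proof}
A bundle of $O$ that contains a light good of positive value has value at most $x+2s$. Otherwise, moving this good to a bundle of value $x$ would improve $O$. So agent $j$ has value at most $\max(sh^*_j,x+2s)$.

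Suppose that $F\in\mathcal F$ has smaller $\sigma_t$. For each $a\in A\cup\{0\}$, give the uncovered goods with $a_g=a$ to a dummy agent. The change from $F^*$ to $F$ decomposes into cycles and paths of transfers, where each path leads from a real agent whose degree decreases to one whose degree increases. Since $\sigma_t$ is separable and convex, one of these paths alone decreases $\sigma_t$. It leads from an agent $i$ with $h^*_i>t$ to an agent $j$ with $h^*_j<t$. The value of $i$ is at least $s(t+1)$, and the value of $j$ is less than $st$. Apply the path and keep all vectors of light goods. This moves value $s$ from $i$ to $j$ and improves $O$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:window}
Let $F\in\mathcal F$ have degree vector $h$. Suppose that $h$ and $h^*$ have equally many odd entries, that $d_t(h)\le d_t(h^*)$ for $r\le t\le R$, and that $\sum_{R<t<D}\sigma_t(h)\le\sum_{R<t<D}\sigma_t(h^*)$. Then $\Psi(h)\ge\OPT$.
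\end{lemma}
\begin{proof}
By Lemma~\ref{lem:large}, $\sigma_t(h)=\sigma_t(h^*)$ for $R<t<D$. For $t\ge m$, the number $d_t$ depends only on the sum of the entries and the number of odd entries. Downward induction therefore gives $d_t(h)=d_t(h^*)$ for all $t>R$.

To handle $t<r$ we modify $h^*$. Let $j$ be an agent with smallest $h^*_j$, and consider any $i\ne j$ with $h^*_i<r$. Her light goods have value at least $s(r-h^*_i)+2ks$. A collection without blocks has value less than $2ks$, so she owns at least $\ceil{(r-h^*_i)/2}$ blocks. Move this many blocks from $i$ to $j$, and for each block move two units of degree from $j$ to $i$. The degree of $j$ may become negative. Let $h'$ be the result of doing this for all such $i$. No value has changed, so $\Psi(h')\ge\OPT$.

Moving two units away from a smallest entry does not decrease any $d_t$. So $d_t(h)\le d_t(h')$ for $t\ge r$. All entries of $h'$ except $h'_j$ are at least $r$. Hence $d_{t-2}(h')=(d_t(h')-1)^+$ for $t\le r+1$, whereas $d_{t-2}(h)\le(d_t(h)-1)^+$ for every $t$. It follows that $d_t(h)\le d_t(h')$ for all $t$, and Lemma~\ref{lem:dom} applies.
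\end{proof}

\subsection{The Algorithmics}

\begin{fact}[\cite{MVV}]\label{fact:MVV}
In a graph with polynomially bounded non-negative integer edge weights, a perfect matching of prescribed weight can be found in randomized polynomial time, if one exists.
\end{fact}

\begin{theorem}\label{thm:exact}
For every splittable $\Gamma$ there is a randomized polynomial-time algorithm that computes, with high probability, an allocation of maximum $\NSW$ for any $\Gamma$-instance.
\end{theorem}
\begin{proof}
Guess $x$, the numbers $b_a(F^*)$, the number $n_0$ of even entries of $h^*$, and the $2k+4$ right-hand sides in Lemma~\ref{lem:window}. There are polynomially many guesses, and we return the best allocation found.

Build a graph with one vertex for each good. For each $a\in A\cup\{0\}$, add $b_a(F^*)$ vertices adjacent to all goods with $a_g=a$. For each agent, add a path of \emph{slots} $1,\ldots,D+1$, and join the slots $1,\ldots,D$ to all goods that are heavy for her. Finally, add $n_0$ \emph{collectors}, each adjacent to slot $D+1$ of every agent.

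A perfect matching defines an $F\in\mathcal F$; let $h$ be its degree vector. Since $D$ is even, agent $i$ uses a collector exactly if $h_i$ is even. So $h$ has $n_0$ even entries. For $t\le D$, let $y_t$ be the number of matched path edges with both ends among the first $t$ slots of an agent. At least $t-h_i$ of these slots of agent $i$ are matched along the path, and at most one of them is matched to slot $t+1$. Hence $y_t\ge d_t(h)$. For $F^*$ we obtain a perfect matching with $y_t=d_t(h^*)$ for all $t\le D$ by putting the heavy goods of each agent into her first slots.

So we ask for a perfect matching in which $y_r,\ldots,y_R$ and $\sum_{R<t<D}(y_t+y_{t+1})$ take the guessed values. These are constantly many linear functions with polynomially bounded non-negative integer coefficients. Using them as digits in a polynomially large base, we combine them into one weight function and apply Fact~\ref{fact:MVV}. For the correct guess a matching exists, and every such matching gives an $F$ as in Lemma~\ref{lem:window}. We add the light goods by dynamic programming.
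\end{proof}

\section{The Hard Families}\label{sec:hard}

\begin{fact}[\cite{Pet}]\label{fact:Pet}
There is a $\gamma>0$ for which the following is NP-hard. Given an instance of 3-dimensional matching with three classes of $N$ elements, in which each element lies in a bounded number of triples, distinguish the case that there is a perfect matching from the case that every matching has at most $(1-\gamma)N$ triples.
\end{fact}

Let $\tau$ be the number of triples. We may assume $N\le\tau=O(N)$. Replacing each element of one class by $q-2$ copies gives the same statement for $q$-sets, for any fixed $q\ge3$. Our reductions have $O(N)$ agents. So it suffices to create a gap of $\Omega(N)$ in the logarithm of the Nash product.

\begin{lemma}\label{lem:valley}
If $\Gamma$ is basic and violates (T3), the problem is APX-hard.
\end{lemma}
\begin{proof}
Take $\lambda$ and $(x,y)$ as in Lemma~\ref{lem:normal}. Let $q=y-x$, let $\mu>\nu$ be the slope of the chord, and let $l^x$ and $l^y$ be the light parts of best bundles for $x$ and $y$. Choose $\{a,s\}\in\Gamma$ with $a<s$ and $\lambda_a=\nu$.

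There is one agent for each $q$-set. There is one good for each element, and there are $x$ private goods for each agent. An agent values her elements and her private goods at $s$, and all other goods of these two types at $a$. We add goods that are light for everyone, in the quantities $b=Nl^y+(\tau-N)l^x$. A perfect matching gives an allocation with
\[ \sum_i\log u_i=T:=\tau f(x)+\mu qN+\lambda\cdot b. \]

Now take any allocation with positive $\NSW$. Suppose that agent $i$ owns $j_i$ of her elements and has lost $p_i$ of her private goods. Let $z=qN-\sum_i j_i$. Then
\[ \log u_i\le f(x+j_i-p_i)+\lambda\cdot l_i\le\hf(x+j_i)-\nu p_i+\lambda\cdot l_i, \qquad \sum_i\lambda\cdot l_i=\lambda\cdot b+\nu\Bigl(z+\sum_i p_i\Bigr). \]
Let $\delta>0$ be the smallest distance of $\hf$ from the chord inside the valley, and let $z'$ be the number of agents with $0<j_i<q$. Summing gives $\sum_i\log u_i\le T-(\mu-\nu)z-\delta z'$. The agents with $j_i=q$ form a matching. If it has at most $(1-\gamma)N$ members, then $z+qz'\ge\gamma qN$.
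\end{proof}

\begin{lemma}\label{lem:divide}
If $\Gamma$ is basic and violates (T2), it violates (T3).
\end{lemma}
\begin{proof}
Let the light value $a$ not divide $2s$. Then $q=a/\gcd(a,s)\ge3$. The function $\log u-\beta u$ with $\beta=1/(qs)$ has its unique maximum $M$ at $u=qs$. Put $\lambda_a=\beta a$, and $\lambda_{a'}=\beta(a'+1/2)$ for all other light values. Then $f(h)\le M+\beta sh$, with equality exactly if $(q-h)s$ is a non-negative multiple of $a$. So $(0,q)$ is a valley of $f$ with slope $\beta s>\nu$. Since $\hf(0)=f(0)$, Lemma~\ref{lem:normal} applies.
\end{proof}

\begin{lemma}\label{lem:twoheavy}
If $\Gamma$ has two heavy values $s<s'$, the problem is APX-hard.
\end{lemma}
\begin{proof}
Let $\{a,s\}$ and $\{a',s'\}$ be subsets of members of $\Gamma$, with $a<s$ and $a'<s'$. If $s'\ne2s$, then $s'$ does not divide $2s$. The family $\{\{a,s\},\{s'\}\}$ is then basic and violates (T2), and its instances are $\Gamma$-instances. So Lemmas~\ref{lem:valley} and~\ref{lem:divide} apply.

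Let $s'=2s$. We use \emph{small} goods with values $\{a,s\}$ and \emph{big} goods with values $\{a',2s\}$. An agent \emph{likes} a good if she gives it the larger value. The elements are small goods, and there are $\tau-N$ small and $\tau-N$ big \emph{tokens}. A triple $(e_1,e_2,e_3)$ has its own small goods $c,d,p$, its own big good $g$, and four agents:
\[
\begin{array}{c|l|l|l}
\text{agent}&\text{likes}&\text{triple chosen}&\text{triple not chosen}\\ \hline
1& e_1,\ c,\ \text{big tokens}& e_1,\ c&\text{a big token}\\
2& c,\ d,\ g& g& c,\ d\\
3& e_2,\ e_3,\ g& e_2,\ e_3& g\\
4& d,\ p,\ \text{small tokens}& d,\ p& p,\ \text{a small token}
\end{array}
\]
If there is a perfect matching, the last two columns give all $n=4\tau$ agents the value $2s$, and every good goes to an agent who likes it.

For an arbitrary allocation, compare the logarithm with its tangent at $2s$. This gives $\sum_i\log u_i\le n\log(2s)-\Omega(z)$, where $z$ counts the goods not liked by their owners and the agents with value different from $2s$. For all but $O(z)$ triples, the four agents have value $2s$ and own only goods they like, and the owners of $c$ and $g$ like them. For such a triple the following are equivalent: agent 1 owns $e_1$; agent 1 owns $c$; agent 2 owns $g$; agent 3 owns $e_2$; agent 3 owns $e_3$. So these agents own all three elements of the triple or none. We obtain a matching of size $N-O(z)$. If every matching has at most $(1-\gamma)N$ triples, then $z=\Omega(N)$.
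\end{proof}

\begin{theorem}\label{thm:hard}
If $\Gamma$ is not tame, maximizing the $\NSW$ on $\Gamma$-instances is APX-hard.
\end{theorem}
\begin{proof}
A family that is neither trivial nor basic has at least two heavy values, and Lemma~\ref{lem:twoheavy} applies. For a basic family use Lemmas~\ref{lem:valley} and~\ref{lem:divide}.
\end{proof}

Theorems~\ref{thm:tame} and~\ref{thm:hard} together form the dichotomy. For at most two light values it takes the following explicit form.

\begin{theorem}\label{thm:two}
Let $\Gamma$ have at most two light values. Maximizing the $\NSW$ on $\Gamma$-instances is APX-hard if
\begin{enumerate}
\item[(a)] there are at least two heavy values, or
\item[(b)] there is one heavy value $s$, and some light value does not divide $2s$, or
\item[(c)] there is one heavy value $s$, and there are light values $a,a'$ such that $2s/a$ and $2s/a'$ are coprime odd integers greater than one.
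\end{enumerate}
In all other cases, an optimal allocation can be computed in randomized polynomial time.
\end{theorem}
\begin{proof}
In cases (a) and (b) the family is not tame. In case (c), let $\alpha=2s/a$ and $\alpha'=2s/a'$. Rescale so that $s=\alpha\alpha'$ and $A=\{2\alpha,2\alpha'\}$.

The consecutive integers $(s-1)/2$ and $(s+1)/2$ sum to $\alpha\alpha'$. Every representation of $\alpha\alpha'$ as a non-negative integer combination of $\alpha$ and $\alpha'$ uses only one of the two numbers, and neither number divides two consecutive integers. So for some $\xi\in\{-1,1\}$, the integer $(s+\xi)/2$ is not such a combination. On the other hand, $(3s+\xi)/2$ is one, since it is at least $\alpha\alpha'$. As light goods have even values and $s$ is odd, a bundle of value $3s+\xi$ exists for $h=0$ but not for $h=1,2,3$.

Choose $\beta>0$ such that, over the positive integers, $\log u-\beta u$ takes its maximum $M$ at $3s+\xi$ and its second largest value $M-\delta$ at $3s$, with $0<\delta<\beta$. A small perturbation of the slope of the secant through these two points achieves this. Price each light good at $\beta$ times its value. Then $f(h)-\beta sh$ equals $M$ for $h=0$, is at most $M-\delta$ for $h=1,2$, and equals $M-\delta$ for $h=3$. So $(0,3)$ is a valley of $f$ with slope $\beta s-\delta/3>\beta(s-1)\ge\nu$. Lemmas~\ref{lem:normal} and~\ref{lem:valley} give APX-hardness.

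In the remaining cases $\Gamma$ is trivial or satisfies (T1) and (T2). If there is only one light value, or if one of $2s/a$ and $2s/a'$ is even or equal to one, Lemma~\ref{lem:examples}(i) applies. Otherwise both are odd and have a common divisor of at least three, and Lemma~\ref{lem:examples}(iii) applies. Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\begin{thebibliography}{GHMV21}
\small
\bibitem[ACH$^+$22]{ACHconf} H.~Akrami, B.~R. Chaudhury, M.~Hoefer, K.~Mehlhorn, M.~Schmalhofer, G.~Shahkarami, G.~Varricchio, Q.~Vermande, and E.~van Wijland. Maximizing Nash social welfare in 2-value instances. In \emph{AAAI}, 2022. arXiv:2107.08965.

\bibitem[ACH$^+$25]{ACH} H.~Akrami, B.~R. Chaudhury, M.~Hoefer, K.~Mehlhorn, M.~Schmalhofer, G.~Shahkarami, G.~Varricchio, Q.~Vermande, and E.~van Wijland. Maximizing Nash social welfare in 2-value instances: Delineating tractability. \emph{Mathematics of Operations Research}, 2025. arXiv:2207.10949.

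\bibitem[BKV18]{BKV} S.~Barman, S.~K. Krishnamurthy, and R.~Vaish. Greedy algorithms for maximizing Nash social welfare. In \emph{AAMAS}, 2018.

\bibitem[CVZ23]{CVZ} C.~Cousins, V.~Viswanathan, and Y.~Zick. Dividing good and better items among agents with bivalued submodular valuations. arXiv:2302.03087.

\bibitem[DP18]{DP} S.~Dudycz and K.~Paluch. Optimal general matchings. In \emph{WG}, LNCS 11159, pages 176--189, 2018.

\bibitem[FVZ24]{FVZ} Z.~Fitzsimmons, V.~Viswanathan, and Y.~Zick. On the hardness of fair allocation under ternary valuations. arXiv:2403.00943.

\bibitem[GHMV21]{GHMV} J.~Garg, E.~Husi\'c, A.~Murhekar, and L.~V\'egh. Tractable fragments of the maximum Nash welfare problem. arXiv:2112.10199.

\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}, Section 6.5. Springer, 1988.

\bibitem[GRSZ14]{GRSZ} F.~Grandoni, R.~Ravi, M.~Singh, and R.~Zenklusen. New approaches to multi-objective optimization. \emph{Mathematical Programming}, 146:525--554, 2014.

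\bibitem[Kob25]{Kob} Y.~Kobayashi. Optimal general factor problem and jump system intersection. \emph{Mathematical Programming}, 210:591--610, 2025. Numbering as in arXiv:2209.00779.

\bibitem[Meh24]{Meh} K.~Mehlhorn. Maximizing Nash social welfare in 2-value instances: A simpler proof for the half-integer case. arXiv:2411.06924.

\bibitem[MVV87]{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.

\bibitem[Pet94]{Pet} E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity}, 4:133--157, 1994.

\bibitem[Sch03]{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[SW85]{SW} W.~Stromquist and D.~R. Woodall. Sets on which several measures agree. \emph{Journal of Mathematical Analysis and Applications}, 108:241--248, 1985.

\bibitem[SX26]{SX} S.~Shao and C.~Xu. Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.

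\bibitem[VNER26]{VNER} T.~N.~A. Vu, T.~T. Nguyen, K.~Elbassioni, and J.~Rothe. Settling the computational complexity of max-min allocation with ternary valuations. arXiv:2610.05237.
\end{thebibliography}

\end{document}
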